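# A Keller theorem for compacta with small function of nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that there is an absolute constant $\alpha_0>0$ with the following property. An $\alpha_0$-paraconvex compact subset of a Banach space, with more than one point, is homeomorphic to the Hilbert cube if and only if the complement of each of its points is acyclic, and if and only if it is topologically homogeneous. The main step is that, for such sets, vanishing of local homology in degrees at most $4$ implies the disjoint disks property. Acyclicity cannot be replaced by infinite-dimensionality at every point, and the acyclicity criterion fails for some nonconvexity constants less than $1$.

*Keywords:* Paraconvexity; Hilbert cube; Local homology; Disjoint disks property; Homogeneous absolute retract; Banach space

## 0. Introduction

Every nonempty closed convex subset of a Banach space is an absolute retract. For compact sets, convexity and dimension determine the topological type as well. A finite-dimensional convex compactum is a cell, and Keller [9] proved that an infinite-dimensional one is homeomorphic to the Hilbert cube $Q=[0,1]^{\mathbb N}$ (see also [10]).

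Michael [12] called a closed set $P$ $\alpha$-paraconvex, where $\alpha<1$, if the convex hull of any part of $P$ lying in a ball of radius $r$ stays within $\alpha r$ of $P$. He showed that such sets can replace convex sets in his selection theorem, so they are absolute retracts. Repovš and Semenov [15] showed that they can also replace the convex level sets in the minimax theorem of Ky Fan and Sion, and stressed how closely their topology follows that of convex sets (see also [16,17]). These similarities concern contractibility and extension of maps. They leave open the question of when a paraconvex set is *homeomorphic* to a convex one.

Some condition is needed however small $\alpha$ is. Two Hilbert cubes joined at a point can be realized as an $\alpha$-paraconvex set for every $\alpha>0$ (Example 5.4). Here local homology detects the bad point. We prove that for infinite-dimensional compacta this is the only obstruction, provided that $\alpha$ is below an absolute constant $\alpha_0$. We also show that $Q$ is the only nondegenerate homogeneous $\alpha_0$-paraconvex compactum. The corresponding question for general compact absolute retracts goes back to Bing and Borsuk [2].

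There are two groups of closely related results. Toruńczyk [18] characterized $Q$ among compact absolute retracts by general position of cells. Daverman and Walsh [5] reduced this to general position of homology classes together with the disjoint disks property (see also [1]). The latter property does not follow from homological assumptions in general. On the metric side, Reifenberg's theorem [14] and its extensions [6,7] parametrize sets which are close, at all points and scales, to planes of one fixed finite dimension. A paraconvex set has no such fixed model. It may look like a segment at one scale, like a cube of very large dimension at a smaller scale, and like a segment again further down.

Our method uses homology to choose the scale. A flat $j$-dimensional disk lying near $P$ defines a relative homology class. If there is no local homology, this class vanishes on some ball around the center of the disk. At the scale of the largest such ball, $P$ must extend in $j+1$ independent directions, and this scale is comparable to a Lipschitz function of the center. Five repetitions give enough directions to separate two singular disks. Gaining one direction at a time is reminiscent of the strainers of [3], which Lytchak and Nagano [11] combined with local homology to recognize manifolds among spaces with an upper curvature bound.

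## 1. Preliminaries

Let $P$ be a nonempty closed subset of a real Banach space $E$. We write $D(x,r)$ for the open ball with center $x$ and radius $r$, and put
$$C(x,r)=\operatorname{conv}\bigl(P\cap D(x,r)\bigr).$$

**Definition 1.1.** The *function of nonconvexity* of $P$ is
$$\alpha_P(r)=\sup\{\operatorname{dist}(q,P)/r:\ x\in E,\ q\in C(x,r)\}.$$

**Definition 1.2.** Let $0<\alpha<1$. The set $P$ is *$\alpha$-paraconvex* if $\alpha_P(r)\le\alpha$ for all $r>0$. It is *locally $\alpha$-paraconvex* if this holds for all sufficiently small $r$.

Maps are continuous, $I=[0,1]$, and homology is singular with integer coefficients. We abbreviate $H_j(P,P\setminus W)$ to $H_j(P|W)$. A class in this group *vanishes on* $W'\subset W$ if its image in $H_j(P|W')$ is zero. The *local homology* at $x\in P$ is $H_*(P|x)$. Since chains have compact supports, it is the direct limit of $H_*(P|D(x,s))$ as $s\to0$.

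A metric space $X$ has the *disjoint $n$-cells property* if any two maps $I^n\to X$ can be uniformly approximated by maps with disjoint images. For $n=2$ this is the disjoint disks property. A closed set $A\subset X$ is a *$Z$-set* if, for all $n$, every map $I^n\to X$ can be approximated by maps missing $A$.

Part (a) of the next theorem is due to Toruńczyk [18], and part (b) to Daverman and Walsh [5].

**Theorem 1.3.** *Let $X$ be a compact metric ANR.*

(a) *If $X$ has the disjoint $n$-cells property for all $n$, then $X$ is a $Q$-manifold. If $X$ is also an AR, then it is homeomorphic to $Q$.*

(b) *Suppose that $H_*(X|x)=0$ for all $x\in X$. If $A\subset X$ is closed and finite-dimensional, and every map $I^2\to X$ can be approximated by maps missing $A$, then $A$ is a $Z$-set.*

Our two main results hold with one constant $\alpha_0>0$, which depends neither on the set nor on the Banach space.

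**Theorem 1.4.** *Let $P$ be an $\alpha_0$-paraconvex compactum with more than one point. The following are equivalent:*

1. *$P$ is homeomorphic to $Q$;*
2. *$P$ is topologically homogeneous;*
3. *$P\setminus\{x\}$ is acyclic for every $x\in P$.*

*Moreover, a locally $\alpha_0$-paraconvex compactum is a $Q$-manifold if and only if its local homology vanishes at every point.*

**Theorem 1.5.** *Let $P$ be a closed, locally $\alpha_0$-paraconvex subset of a Banach space. If $H_j(P|x)=0$ for all $x\in P$ and $0\le j\le4$, then $P$ has the disjoint $2$-cells property.*

A *$j$-disk* with center $z$ and radius $r$ is a set $\{z+v: v\in L,\ \|v\|\le r\}$, where $L$ is a $j$-dimensional linear subspace. We call it *$\varepsilon$-inscribed* if $z\in P$ and all its points are within $\varepsilon r$ of $P$.

By Auerbach's lemma, every subspace $L$ of dimension at most $j$ is the range of a linear projection $\pi$ of norm at most $j$. For this projection,
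$$\|\pi p-p\|\le(j+1)\operatorname{dist}(p,L).$$

Constants below never depend on $E$, $P$ or $\alpha$, unless we say so. Each proof imposes finitely many upper bounds on $\alpha$, and $\alpha$ is chosen last.

## 2. Five lemmas

The first lemma is essentially contained in [12,16]. We include the proof for the sake of the estimate.

**Lemma 2.1.** *Let $P$ be locally $\alpha$-paraconvex. For some $r_1>0$ there is a retraction $R$ of $\{q:\operatorname{dist}(q,P)<r_1\}$ onto $P$. If $P$ is $\alpha$-paraconvex, one can take $r_1=\infty$. If $\alpha\le1/4$, one can arrange that $\|Rq-q\|\le2\operatorname{dist}(q,P)$.*

**Proof.** Write $d=\operatorname{dist}(\cdot,P)$ and choose $b>1$ with $\alpha b<1$. The open sets $\{q:\|q-p\|<b\,d(q)\}$, $p\in P$, cover $E\setminus P$. Take a locally finite partition of unity $\{\varphi_p\}$ subordinate to them. Put $Tq=\sum\varphi_p(q)p$ off $P$, and $Tq=q$ on $P$.

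Then $\|Tq-q\|\le b\,d(q)$, so $T$ is continuous. Also $d(Tq)\le\alpha b\,d(q)$ whenever paraconvexity applies at radius $b\,d(q)$. The iterates of $T$ therefore converge locally uniformly to a retraction $R$ with
$$\|Rq-q\|\le \frac{b}{1-\alpha b}\,d(q).$$
For $\alpha\le1/4$, take $b=4/3$. $\square$

Until the end of Section 3, $P$ is locally $\alpha$-paraconvex with $\alpha\le1/4$. All radii are assumed so small that paraconvexity applies and $R$ is defined where we use it. In particular,
$$\|Rq-q\|\le2\alpha r\qquad\text{for }q\in\overline{C(x,r)}.\tag{2.1}$$

We shall use the following elementary estimate twice. Suppose that $v_1,\dots,v_l$ have norms at most $r$, and that each is at distance at least $\gamma r$ from the span of its predecessors. Then
$$\Bigl\|\sum c_iv_i\Bigr\|\ge c(l,\gamma)\,r\sum|c_i|\tag{2.2}$$
with $c(l,\gamma)>0$. Indeed, $\gamma r|c_l|$ is at most the left-hand side, and the other coefficients are bounded by descending induction.

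**Lemma 2.2.** *For every $j\ge0$ and $\gamma>0$ there is $\delta>0$ such that, if $0\in P$ and $r>0$, at least one of the following holds:*

(a) *$C(0,r)$ contains a $(j+1)$-disk of radius $\delta r$;*

(b) *there is a bounded projection $\pi$ onto a subspace of dimension at most $j$ such that $\|\pi p-p\|\le\gamma r$ on $P\cap D(0,r)$.*

**Proof.** If (b) fails, we can successively choose $v_1,\dots,v_{j+1}\in P\cap D(0,r)$, each at distance at least $\gamma r/(j+1)$ from the span of its predecessors. By (2.2), the simplex with vertices $0,v_1,\dots,v_{j+1}$ contains the required disk around its barycenter. $\square$

**Lemma 2.3.** *Let $0\in P$ and $W=P\cap D(0,5s)$. Let $\pi$ be a bounded projection onto a subspace $L$ with $\dim L\le j$, and suppose that $\|\pi p-p\|\le s/10$ on $W$. If $\xi\in H_j(P|D(0,4s))$ does not vanish on $D(0,2s)$, then it does not vanish on $D(0,s/2)$. Moreover, $\dim L=j$ and $\pi(W)\supset L\cap D(0,3s)$.*

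**Proof.** By excision, regard $\xi$ as a class of $(W,W\setminus D(0,4s))$. Let $V$ be the open $s/10$-neighborhood of $\pi(W)$ in $L$, and let $B$ be the closed ball of radius $3s$ about $0$ in $L$. The retraction $R$ moves points of $V$ by at most $2s/5$. Thus we have maps of pairs
$$(W,W\setminus D(0,4s))\xrightarrow{\ \pi\ }(V,V\setminus B)\xrightarrow{\ R\ }(P,P\setminus D(0,2s)).$$
Their composition is homotopic to the inclusion through $R((1-t)p+t\pi p)$. Hence $\pi_*\xi\ne0$.

Put $G=V\cup(L\setminus B)$. Excision gives $H_j(V,V\setminus B)\cong H_j(G,L\setminus B)$. Since $G$ is open in a Euclidean space of dimension at most $j$, we have $H_{j+1}(L,G)=0$. By the exact sequence of the triple, $\pi_*\xi$ has nonzero image in $H_j(L,L\setminus B)$.

It follows that $\dim L=j$, and that the image in $H_j(L|v)$ is nonzero for every $v\in B$. In particular, $B\subset\pi(W)$. For $v=0$ this image depends only on the restriction of $\xi$ to $D(0,s/2)$, because $\pi$ has no zeros on $W\setminus D(0,s/2)$. $\square$

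Let $\Delta$ be an $\varepsilon$-inscribed $j$-disk with center $x$ and radius $r$, where $\varepsilon\le1/200$. Then $R$ moves its points by at most $r/100$. So $R|_\Delta$ defines, up to sign, a class
$$[\Delta]\in H_j(P|D(x,r/2)).$$
Define the *vanishing radius* of $\Delta$ by
$$\sigma(\Delta)=\sup\{s\in[0,r/8]:\ [\Delta]\text{ vanishes on }D(x,s)\},$$
where $D(x,0)=\emptyset$. Thus $\sigma(\Delta)>0$ exactly when $[\Delta]$ has zero image in $H_j(P|x)$.

**Lemma 2.4.** *For every $j\ge0$ there are constants $\delta>0$ and $M\ge1$ such that the following holds when $\alpha$ and $\varepsilon$ are small in terms of $j$. Let $\Delta$ be an $\varepsilon$-inscribed $j$-disk with center $x$ and radius $r$.*

(a) *If $s=\sigma(\Delta)>0$, then $C(x,32s)$ contains a $(j+1)$-disk of radius $\delta s$.*

(b) *If $\Delta'$ is an $\varepsilon$-inscribed $j$-disk with center $y$ and radius $r'$, and $|r-r'|\le\|x-y\|$, then*
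$$\sigma(\Delta)\le M\bigl(\sigma(\Delta')+\|x-y\|\bigr).$$

**Proof.** (a) Assume that $x=0$. If $s\le r/16$, then $[\Delta]$ vanishes on $D(0,s/2)$ but not on $D(0,2s)$. So no projection as in Lemma 2.3 exists, and Lemma 2.2, applied at radius $5s$, gives the disk.

Now let $s>r/16$. By Lemma 2.2 at radius $2r$, it is enough to exclude a projection $\pi$ onto a subspace $L$, with $\dim L\le j$, which moves the points of $P\cap D(0,2r)$ by at most $r/100$. Such a projection induces a homomorphism
$$H_j(P|D(0,r/16))\to H_j(L|0).$$
It sends the restriction of $[\Delta]$, which is zero, to the class of $g=\pi R|_\Delta$. But $\|g(v)-v\|\le r/50$, so $g|_{\partial\Delta}$ is homotopic in $L\setminus\{0\}$ to the odd map $(g(v)-g(-v))/2$. By Borsuk's antipodal theorem, $\dim L=j$ and the class of $g$ is nonzero. For $j=0$ this is immediate. We have a contradiction.

(b) Put $\theta=1/(20(j+1))$, $c=\theta/20$ and $M=1/c$. Since $\sigma(\Delta)\le r$, we may assume that
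$$\sigma(\Delta')+\|x-y\|\le cr.\tag{2.3}$$
Every point of $\Delta\cup\Delta'$ is within $3\varepsilon r$ of $P\cap D(x,2r)$. Hence $\operatorname{conv}(\Delta\cup\Delta')$ lies within $(3\varepsilon+2\alpha)r$ of $P$. For small $\varepsilon$ and $\alpha$, the retraction $R$ moves this set by at most $\theta r/16$.

Let $L$ and $L'$ be the linear subspaces parallel to the two disks. We claim that $\operatorname{dist}(v,L')\le\theta\|v\|$ for all $v\in L$. Otherwise there is $p\in\partial\Delta$ with $\operatorname{dist}(p-y,L')\ge\theta r/2$. Consider the cone over $\Delta'$ with vertex $p$. Its lateral surface consists of the points
$$y+(1-t)w+t(p-y),\qquad w\in L',\quad\|w\|=r',\quad 0\le t\le1.$$
Such a point is at distance at least $\theta r/8$ from $y$ if $t\ge1/4$, and at least $r/3$ if $t\le1/4$. Applying $R$ to the solid cone shows that $[\Delta']$ vanishes on $D(y,\theta r/16)$. This contradicts (2.3) and proves the claim.

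Let $\pi$ be a projection onto $L'$ of norm at most $j$. By the claim, $\|\pi v-v\|\le\|v\|/20$ on $L$, so $\pi$ maps $L$ isomorphically onto $L'$. The formulas
$$h(x)=y,\qquad h(x+v)=y+\frac{r'}{r}\,\frac{\|v\|}{\|\pi v\|}\,\pi v$$
define a homeomorphism $\Delta\to\Delta'$ which moves points by at most $2cr+r/10\le r/8$. Apply $R$ to the straight-line homotopy from the inclusion to $h$. This shows that $[\Delta]$ and $[\Delta']$ agree up to sign on $D(x,r/4)$.

Suppose that $\sigma(\Delta)>\sigma(\Delta')+\|x-y\|$. Choose $s\le2cr$ strictly between these two numbers. Then $[\Delta']$ vanishes on $D(y,s-\|x-y\|)\subset D(x,s)$, contrary to the definition of $\sigma(\Delta')$. $\square$

The last lemma compensates for the lack of any bound on the number of separated points in a ball.

**Lemma 2.5.** *For every $\theta\in(0,1)$ there is $\delta>0$ with the following property. Let $C\subset E$ be convex, with diameter at most $1$. Suppose that $C$ contains a $5$-disk of radius $\theta$, and $m\ge1$ points at mutual distances at least $\theta$. Then, given at most $(2m)^5$ affine planes of dimension at most $4$, some point of $C$ is at distance at least $\delta$ from all of them.*

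**Proof.** Consider a $\tau$-separated subset of $C$, where $\tau\le1$. A plane of dimension at most $4$ passes at distance less than $\tau/4$ from at most $b(\tau)=(8/\tau)^4$ of its points. This follows by choosing nearby points in the plane and comparing volumes there.

Consequently one of the $m$ given points, say $p$, is at distance less than $\theta/4$ from at most a fraction $b(\theta)/m$ of the planes. Replace $C$ by its image under the homothety with center $p$ and ratio $\theta/8$. The new set lies in $C$ and is at distance at least $\theta/8$ from all the other planes, which we discard.

The new set is similar to $C$, so we can rescale and repeat. After five steps, at most $(2b(\theta))^5$ planes remain. This number does not depend on $m$.

The $5$-disk in the last rescaled copy contains a $\tau$-separated set of at least $(\theta/\tau)^5$ points. Choose $\tau=\tau(\theta)\le1$ so that
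$$(\theta/\tau)^5>(2b(\theta))^5\,b(\tau).$$
One of these points is at distance at least $\tau/4$ from every remaining plane. So $\delta=(\theta/8)^5\tau/4$ works. $\square$

## 3. Proof of Theorem 1.5

Fix $n\ge1$, a compact polyhedron $K$ of dimension at most $n$, and a sufficiently small $\eta>0$. A *gauge* for a map $f:K\to P$ is a $1$-Lipschitz function $\rho:E\to\mathbb R$ with $0<\rho\le\eta$ on $f(K)$. For $0\le j\le n$, consider two properties of $f$.

$(S_j)$ For some gauge $\rho$, every $x\in f(K)$ is the center of an $M\alpha$-inscribed $j$-disk of radius $\rho(x)$.

$(T_j)$ For some gauge $\rho$ and every $x\in f(K)$, the set $C(x,M\rho(x))$ contains a $j$-disk of radius $\rho(x)/M$.

Here $M\ge1$ is a constant depending only on $n$. It may increase at each of the finitely many steps below.

**Proposition 3.1.** *Let $\alpha$ be small in terms of $n$, and suppose that $H_j(P|x)=0$ for all $x\in P$ and $j<n$. Then every map $K\to P$ is $n\eta$-close to a map satisfying $(T_n)$, and to a map satisfying $(S_n)$.*

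**Proof.** Every map satisfies $(S_0)$ with $\rho\equiv\eta$. So it suffices to prove two statements:

(i) if $j<n$, a map satisfying $(S_j)$ also satisfies $(T_{j+1})$;

(ii) a map satisfying $(T_j)$ is $\eta$-close to one satisfying $(S_j)$.

For (i), choose a disk $\Delta_x$ as in $(S_j)$ for each $x\in f(K)$, and put $s(x)=\sigma(\Delta_x)$. The homological assumption gives $s(x)>0$. Since $\rho$ is $1$-Lipschitz, Lemma 2.4(b) gives a constant $M_1$ with
$$s(x)\le M_1\bigl(s(y)+\|x-y\|\bigr),\qquad x,y\in f(K).$$
The function
$$\rho'(z)=\inf_{y\in f(K)}\bigl(s(y)+\|z-y\|\bigr)$$
is $1$-Lipschitz and satisfies $s/M_1\le\rho'\le s$ on $f(K)$. It is therefore a gauge, and Lemma 2.4(a) yields $(T_{j+1})$.

For (ii), triangulate $K$ so that the image of every simplex has diameter less than $\frac1{10}\min_{f(K)}\rho$. For a vertex $v$, write $\rho_v=\rho(f(v))$. Shrink the disk given by $(T_j)$ towards $f(v)$ with ratio $1/(10M)$. We obtain a $j$-disk
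$$\Delta_v\subset C(f(v),M\rho_v)\cap D(f(v),\rho_v/10)$$
of radius $\rho_v/(10M^2)$. Let $g:K\to E$ be affine on simplices and send each $v$ to the center of $\Delta_v$. Put $f'=Rg$.

Fix $t\in K$ and let $r=\rho(f(t))$. For the vertices $v$ of a simplex containing $t$, we have $0.9r\le\rho_v\le1.1r$ and $\Delta_v\subset C(f(t),2Mr)$. Also $\|g(t)-f(t)\|\le0.21r$. One barycentric coordinate of $t$ is at least $1/(n+1)$. Let the image of that vertex run over its disk, keeping the others fixed. This shows that $C(f(t),2Mr)$ contains a $j$-disk centered at $g(t)$, of radius
$$\frac{0.09\,r}{(n+1)M^2}.$$

By (2.1), $\|f'(t)-g(t)\|\le4M\alpha r$. So the translate of this disk centered at $f'(t)$ lies within $6M\alpha r$ of $P$. For small $\alpha$ we also get $\|f'(t)-f(t)\|\le r/4$, whence $3r/4\le\rho(f'(t))\le5r/4$. Thus $f'$ satisfies $(S_j)$ with the gauge $\rho/(15(n+1)M^2)$ and the constant $120(n+1)M^3$. $\square$

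We now prove Theorem 1.5. Let $K$ be the disjoint union of two squares $K_1$ and $K_2$. By Proposition 3.1 with $n=5$, it suffices to consider a map $f:K\to P$ satisfying $(T_5)$, and to separate the images of the squares by a move of size at most $\eta$.

*Choice of vertices.* Take a maximal subset $N\subset f(K)$ such that
$$\|y-y'\|\ge\tfrac1{100}\min\{\rho(y),\rho(y')\}$$
for distinct $y,y'\in N$. The set $N$ is finite, and every $x\in f(K)$ is within $\rho(x)/100$ of it.

Order $N\times\{1,2\}$ arbitrarily. We successively choose points
$$a(y,i)\in C(y,M\rho(y))\cap D(y,\rho(y)/100)$$
so that, for an absolute constant $\delta>0$, the following holds:

$(*)$ The point $a(y,i)$ is at distance at least $\delta\rho(y)$ from every affine plane spanned by at most five earlier points $a(y',i')$ with $\|y'-y\|<\rho(y)/2$.

To see that this is possible, let $m$ be the number of points of $N\cap D(y,\rho(y)/2)$. These points are $\rho(y)/200$-separated, and there are at most $(2m)^5$ planes to avoid. The convex set $C(y,M\rho(y))$ contains these $m$ points and a $5$-disk of radius $\rho(y)/M$. Shrink it towards $y$ with ratio $1/(100M)$. Now apply Lemma 2.5, with $\rho(y)$ as the unit of length and $\theta=1/(20000M^2)$.

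*The new map.* Triangulate $K$ so that the image of every simplex has diameter less than $\frac1{100}\min_{f(K)}\rho$. For each vertex $v\in K_i$, choose $y_v\in N$ within $\rho(f(v))/100$ of $f(v)$, and put $g(v)=a(y_v,i)$. Extend $g$ affinely over the simplices.

Let $t\in K$ and $r=\rho(f(t))$. For the vertices $v$ of a simplex containing $t$,
$$\|y_v-f(t)\|<0.021r,\qquad\|g(v)-f(t)\|<0.04r,\qquad g(v)\in C(f(t),2Mr).$$
Hence, for small $\alpha$,
$$\|Rg(t)-g(t)\|\le4M\alpha r,\qquad\|Rg(t)-f(t)\|\le0.05r.\tag{3.1}$$
In particular, $Rg$ is $\eta$-close to $f$.

*Disjointness.* Suppose that $Rg(t_1)=Rg(t_2)$ with $t_i\in K_i$. Let $r$ be the larger of the numbers $\rho(f(t_i))$. By (3.1), $\|f(t_1)-f(t_2)\|\le0.1r$ and
$$\|g(t_1)-g(t_2)\|\le8M\alpha r.\tag{3.2}$$

Take triangles containing $t_1$ and $t_2$. The points $y_v$ of their vertices are at mutual distances less than $r/4$, and $\rho\ge7r/8$ at each of them. List the distinct pairs $(y_v,i)$ in the order of choice, and let $a_0,\dots,a_l$ be the corresponding points. Then $l\le5$, and these points are at mutual distances at most $r$. By $(*)$, each of $a_1,\dots,a_l$ is at distance at least $7\delta r/8$ from the affine hull of its predecessors.

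The two triangles use different pairs, so
$$g(t_1)-g(t_2)=\sum_{k=0}^lc_ka_k,\qquad\sum c_k=0,\qquad\sum|c_k|=2,\qquad|c_0|\le1.$$
Apply (2.2) to the vectors $a_k-a_0$. We get $\|g(t_1)-g(t_2)\|\ge cr$ with an absolute constant $c>0$. For $\alpha<c/(8M)$ this contradicts (3.2). $\square$

## 4. Proof of Theorem 1.4

The argument of Section 3 cannot separate cells of all dimensions with a fixed $\alpha$, because its constants depend on $n$. The next two lemmas, valid for every $\alpha<1$, show that dimension two is enough.

**Lemma 4.1.** *For every $n$ and $\alpha<1$ there is $d=d(n,\alpha)<\infty$ such that every map of $I^n$ into a locally $\alpha$-paraconvex set $P$ can be approximated by maps whose images have dimension at most $d$.*

**Proof.** Let $f:I^n\to P$, let $r$ be small, and put $\beta=(1+\alpha)/2$. Triangulate $I^n$ so that the image of every simplex lies in an open ball of radius $r$. Let $g_0$ be affine on simplices and agree with $f$ at the vertices. Then $g_0$ is $2r$-close to $f$, and its image lies within $\alpha r$ of $P$.

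After $l=l(n,\alpha)$ barycentric subdivisions, the $g_0$-images of the simplices have diameter less than $(1-\alpha)r/4$. For each vertex $v$ of the subdivision, choose $g_1(v)\in P$ at distance less than $\alpha r+(1-\alpha)r/4$ from $g_0(v)$, and extend affinely. Then $g_1$ is $r$-close to $g_0$, and it maps each new simplex into an open ball of radius $\beta r$.

Iteration gives a uniform limit $g:I^n\to P$ within $3r/(1-\beta)$ of $f$. For every $i$, its image is covered by $O(((n+1)!)^{li})$ sets of diameter $O(\beta^i)$. So its Hausdorff dimension is at most $l\log((n+1)!)/\log(1/\beta)$. The covering dimension is no larger [8, Ch. VII]. $\square$

**Lemma 4.2.** *Let $P$ be a locally $\alpha$-paraconvex compactum, $\alpha<1$. If $P$ has the disjoint $2$-cells property and its local homology vanishes everywhere, then it has the disjoint $n$-cells property for all $n$.*

**Proof.** We follow the scheme of Daverman and Walsh [5]. By Lemma 2.1, $P$ is an ANR. Let $G_n$ be the set of maps $I^n\to P$ whose images have dimension at most $d(n,\alpha)$. Having the image covered by finitely many open sets of prescribed mesh and order is an open condition. So $G_n$ is a $G_\delta$-set, and it is dense by Lemma 4.1.

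Apply the Baire theorem in the space of sequences of maps $I^2\to P$. We obtain maps $g_1,g_2,\ldots\in G_2$ with pairwise disjoint images, such that every tail of the sequence is dense. By Theorem 1.3(b), each $g_i(I^2)$ is a $Z$-set.

By the Baire theorem again, the maps $f\in G_n$ which miss all the sets $g_i(I^2)$ are dense. For such an $f$, Theorem 1.3(b) shows that $f(I^n)$ is a $Z$-set. So any second map $I^n\to P$ can be moved off it. $\square$

For homogeneous sets we need a substitute for an extreme point. We find one by using the Bishop–Phelps argument at a sequence of scales.

**Lemma 4.3.** *If $\alpha$ is below an absolute constant, then every $\alpha$-paraconvex compactum $P$ with more than one point contains a point with zero local homology.*

**Proof.** Put $\gamma=10^{-3}$. Call $(x,u)$ a *cap* if $u\ne0$, both $x$ and $x+u$ lie in $P$, and some functional $\varphi$ of norm one satisfies
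$$\varphi(u)\ge0.9\|u\|,\qquad\varphi(p-x)\ge-\gamma\|u\|\quad\text{for }p\in P\cap D(x,2\|u\|).$$
A pair of points at maximal distance gives a cap. We show that a cap $(x,u)$, with $r=\|u\|$, gives another cap $(x',u')$ such that
$$\|x'-x\|\le5\gamma r,\qquad\|u'\|\le r/2.\tag{4.1}$$

Let $C$ be the compact convex set $\overline{C(x,2r)}$, and let $z$ minimize $\varphi(w)+\frac14\|w-x\|$ over $w\in C$. Comparison with $w=x$ gives $\|z-x\|\le4\gamma r$. By the sum rule for subdifferentials, there is a functional $\psi$ with $\|\psi-\varphi\|\le1/4$ and $\psi(w-z)\ge0$ on $C$. The vector $v_0=(x+u-z)/4$ satisfies
$$z+v_0\in C,\qquad\|v_0\|\le0.26r,\qquad\psi(v_0)\ge r/8.$$

Suppose that $v_i$ is defined and that some $w\in C$ satisfies $\|w-z+v_i\|<(1-\gamma/2)\|v_i\|$. Put $v_{i+1}=(w-z+v_i)/2$. Then
$$z+v_{i+1}\in C,\qquad\psi(v_{i+1})\ge\tfrac12\psi(v_i),\qquad\|v_{i+1}\|\le\tfrac12(1-\gamma/2)\|v_i\|.$$
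Since $\|\psi\|\le5/4$, the process stops after an absolutely bounded number of steps. The last vector $v$ satisfies $cr\le\|v\|\le0.26r$ with an absolute constant $c>0$, and
$$\operatorname{dist}(z-v,C)\ge(1-\gamma/2)\|v\|.$$

By separation, some functional $\varphi'$ of norm one satisfies $\varphi'(w-z+v)\ge(1-\gamma/2)\|v\|$ for all $w\in C$. Hence
$$\varphi'(v)\ge(1-\gamma/2)\|v\|,\qquad\varphi'(w-z)\ge-\gamma\|v\|/2\quad\text{on }C.$$
Put $x'=Rz$ and $u'=R(z+v)-Rz$. The retraction moves points of $C$ by at most $4\alpha r$. So, when $\alpha$ is small compared with $c\gamma$, (4.1) holds and $(x',u')$ is a cap with functional $\varphi'$. Here we use that $P\cap D(x',2\|u'\|)\subset C$.

Iterating, we obtain caps $(x_i,u_i)$ with functionals $\varphi_i$, where $r_i=\|u_i\|\to0$. The points $x_i$ converge to a point $x_\infty$ with $\|x_\infty-x_i\|\le r_i/100$. Let $\lambda_i:P\to[0,1/10]$ be continuous, equal to $1/10$ on $D(x_i,r_i/2)$ and to $0$ outside $D(x_i,r_i)$. Put
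$$F_i(p)=(1-\lambda_i(p))\,p+\lambda_i(p)(x_i+u_i).$$
If $\|p-x_i\|<r_i/2$, then $\varphi_i(F_i(p)-x_i)\ge0.08r_i$. Otherwise $\|F_i(p)-x_i\|\ge0.35r_i$. By (2.1), the map $RF_i$ misses $x_\infty$.

Applying $R$ to the straight-line homotopy joins $RF_i$ to the identity, keeping the points outside $D(x_i,r_i)$ fixed. The boundary of any relative cycle of $(P,P\setminus\{x_\infty\})$ lies outside this ball for large $i$. Hence $H_*(P|x_\infty)=0$. $\square$

We can now prove Theorem 1.4. Choose $\alpha_0$ so that Theorem 1.5 and Lemma 4.3 apply.

Let $P$ be a locally $\alpha_0$-paraconvex compactum with zero local homology everywhere. By Theorem 1.5, Lemma 4.2 and Theorem 1.3(a), it is a $Q$-manifold. Conversely, $Q$-manifolds have zero local homology. This proves the last assertion.

If $P$ is $\alpha_0$-paraconvex, it is an AR by Lemma 2.1. So $P\setminus\{x\}$ is acyclic exactly when $H_*(P|x)=0$, and the same argument gives (3)$\Rightarrow$(1). The implication (1)$\Rightarrow$(2) is the homogeneity of $Q$ [9]. Finally, (2)$\Rightarrow$(3) follows from Lemma 4.3. $\square$

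## 5. Some generalizations and examples

For an arbitrary constant $\alpha<1$, the criterion survives after multiplication by a finite-dimensional cube.

**Theorem 5.1.** *Let $P$ be an $\alpha$-paraconvex compactum, $\alpha<1$. Then $P\times I^5$ is homeomorphic to $Q$ if and only if the local homology of $P$ vanishes everywhere.*

**Proof.** The product is $\alpha$-paraconvex in the maximum norm (compare [15, Lemma 2.2]). It has the disjoint $2$-cells property, by general position in $I^5$. By the Künneth formula, its local homology vanishes everywhere if and only if that of $P$ does. Apply Lemma 4.2 and Theorem 1.3(a). $\square$

When $\alpha_P(r)\to0$ as $r\to0$, the homological condition has a geometric form. Call $x\in P$ *flat* if there is $j\ge0$ with the following property. For every $\gamma>0$ and all sufficiently small $r$, there is a $\gamma$-inscribed $j$-disk with center $x$ and radius $r$, and $P\cap D(x,r)$ lies within $\gamma r$ of the plane of this disk. An infinite-dimensional convex set has no flat points, so the next result contains Keller's theorem.

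**Theorem 5.2.** *A compactum $P$ with $\lim_{r\to0}\alpha_P(r)=0$ is a $Q$-manifold if and only if it has no flat points.*

**Proof.** By Theorem 1.4, it suffices to show that $x$ is flat if and only if $H_*(P|x)\ne0$. Assume that $x=0$.

Let $0$ be flat, with dimension $j$. For each $\delta>0$ and all small $r$, the set $C(0,r)$ is too close to a $j$-plane to contain a $(j+1)$-disk of radius $\delta r$. By Lemma 2.4(a), a sufficiently small inscribed disk $\Delta$ from the definition has $\sigma(\Delta)=0$. Thus $H_j(P|0)\ne0$.

Conversely, let $0\ne\xi\in H_j(P|0)$. This class is carried by a map $f:(K,K_0)\to(P,P\setminus\{0\})$ of a compact polyhedral pair with $\dim K\le j$. Fix $\delta>0$. Suppose that, for arbitrarily small $r$, the set $C(0,r)$ contains a $(j+1)$-disk of radius $\delta r$. Take such an $r$ for which $f(K_0)$ misses $D(0,r)$. Let $z$ be the center of the disk, $L$ the subspace parallel to it, and $\pi$ a projection onto $L$ of norm at most $j+1$.

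Put $u=\pi(0.9f+0.1z)$. Since $\dim K<\dim L$, we can move $u$ off the origin and then push it radially outwards. This gives $u':K\to L$ with $\|u'-u\|\le\delta r/10$ and $\|u'\|\ge\delta r/30$ everywhere. Let $\lambda:K\to[0,1/10]$ be continuous, equal to $1/10$ where $\|f\|\le r/2$ and to $0$ where $\|f\|\ge r$. Set
$$F=(1-\lambda)f+\lambda\bigl(z+10(u'-u)\bigr).$$
Where $\|f\|\le r/2$ we have $\pi F=u'$, and elsewhere $\|F\|\ge0.35r$. Also $F\in C(0,r)$ wherever $\lambda>0$, so $\|RF-F\|\le2\alpha_P(r)r$. For small $r$, the map $RF$ therefore misses $0$. It is homotopic to $f$ relative to $K_0$, which contradicts $\xi\ne0$.

Thus, for every $\gamma$, alternative (b) of Lemma 2.2 holds at all small radii. The class $\xi$ comes from a class on some ball which vanishes on no smaller concentric ball. Lemma 2.3 now shows that $0$ is flat. $\square$

The method also gives information in finite dimensions.

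**Theorem 5.3.**

(a) *For every $k\ge1$ there is $\alpha_k>0$ with the following property. A locally $\alpha_k$-paraconvex compactum $P$ of dimension $k$ has $H_j(P|x)=0$ for all $x$ and all $j<k$ if and only if the complement of some $Z$-set in $P$ is a $k$-manifold without boundary.*

(b) *Let $P$ be closed, connected, locally compact, finite-dimensional and locally $\alpha_0$-paraconvex. Suppose that it has the local homology of $\mathbb R^k$ at every point, where $k\ge5$. If some nonempty open subset of $P$ is a $k$-manifold, then so is $P$.*

**Proof.** (a) Points of a $Z$-set in an ANR have zero local homology. This gives the "if" part.

For the converse we use the Reifenberg theorem of [7, Proposition 2.9] in the following form. There is $\gamma=\gamma(k,E)>0$ such that $P$ is a $k$-manifold near $x$ provided that, for all $y\in P$ near $x$ and all $s$ below a fixed bound, $P\cap D(y,s)$ is within Hausdorff distance $\gamma s$ of a $k$-disk with center $y$ and radius $s$. Since $P$ is separable, we may assume that $E=C[0,1]$. Then $\gamma$ depends only on $k$.

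Given $\delta>0$, no set $C(y,s)$ with small $s$ contains a $(k+1)$-disk of radius $\delta s$, once $2(k+1)\alpha<\delta/2$. Indeed, let $z$ be the center of such a disk, and let $\pi$ be a projection of norm at most $k+1$ onto its parallel subspace $L$. By (2.1) and Brouwer's theorem, every map $P\to L$ which is $\delta s/2$-close to $\pi|_P$ takes the value $\pi z$. But a map of a $k$-dimensional compactum into $\mathbb R^{k+1}$ can be approximated by maps omitting any given value [8, Ch. VI].

Now let $x$ be the center of a small $M\alpha$-inscribed $k$-disk of radius $r$, as in $(S_k)$. Its translate with center $y\in P\cap D(x,M\alpha r)$ is $2M\alpha$-inscribed. For small $\alpha$, the preceding paragraph and Lemma 2.4(a) show that this translate has vanishing radius zero. Lemmas 2.2 and 2.3 then give the hypothesis of Reifenberg's theorem, for all these $y$ and all $s\le r/16$.

By Proposition 3.1, maps of polyhedra of dimension at most $k$ into $P$ can therefore be approximated by maps into the open set $U$ of $k$-manifold points. The identity of a $k$-dimensional compact ANR is a uniform limit of maps factoring through such polyhedra. Hence $P\setminus U$ is a $Z$-set.

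(b) The space $P$ is an ANR homology manifold, and it has the disjoint disks property by Theorem 1.5. By Quinn's theorem [13], a connected finite-dimensional ANR homology $k$-manifold, $k\ge5$, with a manifold point is a cell-like image of a $k$-manifold. By Edwards' theorem (see [4]), such an image is a manifold if it has the disjoint disks property. $\square$

Finally, we show that the assumptions of Theorem 1.4 are needed. Fix an infinite-dimensional convex compactum $Y$ in the unit ball of $\ell_2$. Let $X$ be a compact subset of a Euclidean space with $0\in X$ and $\alpha_X\le\beta$. For $\varepsilon>0$ put
$$\widehat X=\{(x,\varepsilon\|x\|y):x\in X,\ y\in Y\},$$
with the maximum norm on the product. Then $\alpha_{\widehat X}\le\max\{\beta,3\varepsilon\}$.

Indeed, consider a convex combination, with weights $\lambda_i$, of points $(x_i,\varepsilon\|x_i\|y_i)$ in a ball of radius $r$. Choose $x\in X$ within $\beta r$ of $\sum\lambda_ix_i$. Then $\|x-x_i\|\le3r$, so $(x,\varepsilon\|x\|\sum\lambda_iy_i)$ is the required nearby point.

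The space $\widehat X\setminus\{0\}$ is homeomorphic to $(X\setminus\{0\})\times Q$. So the local homology of $\widehat X$ vanishes away from the origin.

**Example 5.4.** Let $X=[-1,1]^j$ with $j\ge1$, and let $\varepsilon<1/3$. Then $\widehat X$ is $3\varepsilon$-paraconvex and infinite-dimensional at every point. Its only nonzero local homology group is $H_j(\widehat X|0)=\mathbb Z$. Thus no positive degree can be omitted from the homological criterion, however small the nonconvexity.

**Example 5.5.** Let $A$ be a finite acyclic flag complex which is not simply connected, for instance the barycentric subdivision of a spine of the Poincaré homology sphere with an open ball removed. Let its vertices be $1,\dots,N$. Let $X\subset[0,1]^N$ consist of the origin and the vectors whose support is a simplex of $A$. We check that $X$ is $\beta$-paraconvex for some $\beta<1$.

Regard a convex combination $q$ of points of $X$ in a ball of radius $r$ as the mean of a random vector $x$. Let $V_i$ be the variance of $x_i$, and let $p_i$ be the probability that $x_i>0$. Then $V=\sum V_i\le r^2$. The Cauchy–Schwarz inequality gives
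$$q_i^2\le\frac{p_i}{1-p_i}V_i\qquad\text{if }p_i<1.$$
Distinct vertices $i,l$ are adjacent whenever $p_i+p_l>1$.

Assume that $V_1$ is the largest variance, and put $\tau=1/(4N)$. If $p_1\ge\frac12-\tau$, keep the first coordinate of $q$ and those with $p_i>\frac12+\tau$. Otherwise keep those with $p_i>\frac12$. Setting the other coordinates equal to zero gives a point of $X$, because $A$ is a flag complex. Its squared distance from $q$ is at most, respectively,
$$\frac{2N+1}{2N-1}\Bigl(1-\frac1N\Bigr)V\qquad\text{or}\qquad\Bigl(1-\frac{2}{N(2N+1)}\Bigr)V.$$
Both coefficients are less than $1$.

So $\widehat X$ is paraconvex for $\varepsilon<1/3$. The space $\widehat X\setminus\{0\}$ is homotopy equivalent to $A$, and hence $\widehat X$ satisfies condition (3) of Theorem 1.4. It is not homeomorphic to $Q$, since the complement of the origin is not simply connected.

The constant $\alpha_0$ produced by our proof is very small, and we have not determined its best value. We also leave open whether a $k$-dimensional compactum with sufficiently small function of nonconvexity, and with no local homology below degree $k$, must be a $k$-cell.
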